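# How Far Step Sizes Can Accelerate Distributed Projected Subgradient Optimization Over Nonidentical Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed projected subgradient algorithm with a row stochastic weight matrix is known to have error $O(1/T)$ after $T$ iterations when the local sets are compact, convex and linearly regular and one of the convex Lipschitz local costs is strongly convex. This paper determines what can be gained by changing only the step sizes and the output. We subtract from the usual step size its value at time $T$ and output the last iterate. If the sets are polytopes and the costs are smooth plus piecewise affine, with normals and slopes drawn from a fixed finite set, the error is $O(1/T^2)$. This bound is uniform over the offsets and over smooth parts with given moduli, and already for boxes no nonnegative step sizes improve its order. Without polyhedral structure, the error is $o(1/T)$ on every fixed finite-dimensional problem. This is also sharp: for any prescribed $o(1/T)$ rate, there is a three-dimensional problem with quadratic costs on which all nonnegative step sizes and averaging weights miss that rate for infinitely many $T$. The results hold on every strongly connected digraph with self-loops and at least two agents.**

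***Index Terms*—Distributed optimization, nonidentical constraints, row stochastic, last iterate, lower bounds.**

## I. Introduction

In distributed constrained optimization, a network of agents minimizes a sum of private costs over an intersection of private sets. The basic method lets each agent average the states of its neighbors, take a subgradient step, and project onto its own set [1].

On unbalanced digraphs, doubly stochastic weights are hard to construct. Mai and Abed [2] used a row stochastic matrix, rescaled the subgradients by an estimate of its Perron vector, and obtained an $O(\ln T/\sqrt T)$ rate for convex costs. For strongly convex costs, $O(1/T)$ rates were proved with column stochastic weights [3] and with both kinds of weights [4]. Huang, Fan, and Cheng [5] gave an $O(1/T)$ rate for the row stochastic distributed projected subgradient (DPSG) algorithm, assuming only one strongly convex local cost. They use the step size $Q/(\mu t)$ and a weighted average of the iterates.

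The order $1/T$ agrees with the classical lower bound for nonsmooth strongly convex problems [6]. However, that bound uses a different problem for each $T$, in a dimension that grows with $T$. It does not apply to a fixed problem, or to smooth costs over boxes, which is the case simulated in [5]. The lower bound of [7] for distributed gradient descent concerns convex costs and power-law step sizes.

The closest further upper bounds concern a common constraint set on an undirected graph. Wu et al. [8] obtain a last-iterate $O(1/T)$ rate with horizon-dependent steps, also for stochastic subgradients. For smooth costs, Choi and Kim [9] prove an $O(1/\sqrt T)$ distance to the solution. With a constant step $\alpha$ they reach an $O(\sqrt\alpha)$ neighborhood, which they reduce to $O(\alpha)$ for a half-space with a positive multiplier. In centralized optimization, restarted subgradient methods converge linearly on purely polyhedral problems [10], and little-$o$ rates are known for the Frank–Wolfe method under a geometric condition [11]. Table I lists the distributed results.

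TABLE I
RATES FOR DISTRIBUTED CONSTRAINED OPTIMIZATION

| Work | Global cost | Constraints | Weight matrix | Error |
|---|---|---|---|---|
| [2] | convex | nonidentical | row stochastic | $O(\ln T/\sqrt T)$ |
| [3] | strongly convex | nonidentical | column stochastic | $O(1/T)$ |
| [4] | strongly convex, smooth | nonidentical | row and column stochastic | $O(1/T)$ |
| [8] | strongly convex | identical | doubly stochastic | $O(1/T)$ |
| [5] | strongly convex | nonidentical | row stochastic | $O(1/T)$ |
| This work | strongly convex | nonidentical | row stochastic | $o(1/T)$ on each problem, sharp |
| This work | strongly convex, smooth plus piecewise affine | nonidentical polytopes | row stochastic | $O(1/T^2)$, sharp |

This paper keeps the iteration of [5] and replaces its step size by $\frac Q\mu(\frac1t-\frac1T)$. The contributions are as follows.

1) For polyhedral data with a fixed finite set of normals and slopes, the last iterate has error at most $C/T^2$ for every $T\ge2$ (Theorem 1). The costs may be nonsmooth. Strict complementarity is not assumed, and $C$ does not deteriorate when a multiplier is small or a constraint is almost active.
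2) Under the hypotheses of [5], including its regularity condition, the last iterate has error $o(1/T)$ on every fixed problem (Theorem 2).
3) Neither result can be improved by other nonnegative step sizes, even if they are chosen with full knowledge of the problem (Theorems 3 and 4). These lower bounds concern the DPSG iteration and convex combinations of its iterates. They do not restrict other algorithms.

Section II fixes the notation, and Section III describes the problem and the algorithm. Section IV proves the upper bounds, Section V gives the matching examples, and Section VI concludes.

## II. Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_1,e_2,\dots$, and $\zeta^j$ is the $j$-th coordinate of $\zeta$. For a closed convex set $S$, the projection onto $S$ is $P_S$ and the normal cone at $\zeta\in S$ is $\mathcal N_S(\zeta)$. The subdifferential is denoted by $\partial$, and $a_+=\max\{a,0\}$.

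### B. Graph Theory

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a digraph $\mathcal G$. The matrix $W=[w_{ij}]$ is row stochastic, and $w_{ij}>0$ exactly when $i$ receives from $j$.

*Assumption 1:* The digraph $\mathcal G$ is strongly connected, and $w_{ii}>0$ for all $i$.

The digraph may be unbalanced. Let $\sigma>0$ satisfy $\sigma^{\mathrm T}W=\sigma^{\mathrm T}$ and $\sum_i\sigma_i=1$.

## III. Problem Formulation and Algorithm

### A. Problem Formulation

Consider
$$\min_{\zeta\in\Omega}\ \psi(\zeta)=\sum_{i\in\mathcal V}\psi_i(\zeta),\qquad \Omega=\bigcap_{i\in\mathcal V}\Omega_i\ne\emptyset,\tag{1}$$
where $\psi_i:\mathbb R^m\to\mathbb R$. Let $X$ be the convex hull of $\bigcup_i\Omega_i$.

*Assumption 2:* Each $\Omega_i$ is compact and convex. Each $\psi_i$ is convex and is $L$-Lipschitz on a neighborhood of $X$. At least one $\psi_j$ is $\mu$-strongly convex.

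*Assumption 3:* There is $R$ such that $\operatorname{dist}(\zeta,\Omega)\le R\max_i\operatorname{dist}(\zeta,\Omega_i)$ for all $\zeta$.

Assumption 3 is the regularity condition stated in [5, Lemma 2]. Let $\zeta^*$ be the solution of (1) and $\psi^*=\psi(\zeta^*)$. We measure optimality and feasibility together by
$$\operatorname{err}(\zeta)=|\psi(\zeta)-\psi^*|+\operatorname{dist}(\zeta,\Omega).$$
The next assumption is imposed only in Section IV-A.

*Assumption 4:* There is a finite set $\mathcal A\subset\mathbb R^m$ with the following properties.

a) Each $\Omega_i$ is defined by inequalities $\langle a,\zeta\rangle\le b_{ia}$ with $a\in\mathcal A$.

b) Each $\psi_i=f_i+p_i$, where $p_i$ is a maximum of finitely many affine functions with slopes in $\mathcal A$, and $f_i$ is convex and differentiable with $K$-Lipschitz gradient on $X$. The sum $f=\sum_if_i$ is $\mu$-strongly convex.

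*Remark 1:* By Hoffman's bound [12], Assumption 4 implies Assumption 3 with $R$ depending only on $\mathcal A$. Smooth costs over arbitrary boxes correspond to $\mathcal A=\{0,\pm e_1,\dots,\pm e_m\}$. Other choices of $\mathcal A$ cover hinge losses and $\ell_1$ penalties.

### B. Algorithm Design

Starting from $\zeta_i(1)\in\Omega_i$ and $y_i(1)=e_i\in\mathbb R^N$, the DPSG algorithm [2], [5] computes
$$\begin{aligned}u_i(t)&=\sum_jw_{ij}\zeta_j(t),\qquad y_i(t+1)=\sum_jw_{ij}y_j(t),\\ \zeta_i(t+1)&=P_{\Omega_i}\Big(u_i(t)-\alpha(t)\frac{g_i(t)}{y_{ii}(t)}\Big),\end{aligned}\tag{2}$$
where $g_i(t)\in\partial\psi_i(u_i(t))$ is arbitrary and $y_{ii}$ is the $i$-th entry of $y_i$. Given a horizon $T\ge2$, we use
$$\alpha(t)=\frac Q\mu\Big(\frac1t-\frac1T\Big),\qquad 1\le t\le T-1.\tag{3}$$

We translate coordinates so that $\zeta^*=0$. The letter $C$ denotes a positive constant that may change from line to line. It never depends on $t$, $T$, the initial points, or the choice of subgradients. In this section it depends only on $W,Q,\mu,L,R$ and $\operatorname{diam}X$.

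*Lemma 1 ([2], [5]):* Under Assumption 1, there are $\eta\ge1$ and $\lambda\in(0,1)$, depending only on $W$, such that $1/\eta\le y_{ii}(t)\le1$ and $|y_{ii}(t)-\sigma_i|\le C\lambda^t$.

*Lemma 2:* The steps (3) satisfy
$$\frac{Q}{2\mu t^2}\le\alpha(t)\le\alpha(s)\le(1+t-s)^2\alpha(t),\qquad s\le t<T,\tag{4}$$
$$\frac{Q(T-t)}{\mu T^2}\le\alpha(t)\le\frac{2Q(T-t)}{\mu T^2},\qquad T/2\le t<T,\tag{5}$$
$$\prod_{l=s}^{t-1}\frac1{1+\nu\alpha(l)}\le C\Big(\frac st\Big)^{\nu Q/\mu},\qquad s\le t\le T,\quad 0<\nu\le2\mu.\tag{6}$$

*Proof:* Write $\alpha(t)=Q(T-t)/(\mu tT)$. This gives (5). It also gives (4), since $T\ge t+1$ and both $t/s$ and $(T-s)/(T-t)$ are at most $1+t-s$. For (6), combine $\ln(1+a)\ge a-a^2/2$ with $\sum_l\alpha^2(l)\le C$ and $\sum_{l=s}^{t-1}\alpha(l)\ge\frac Q\mu(\ln\frac ts-1)$. $\square$

The next lemma reduces (2) to a recursion for $x(t)=\sum_i\sigma_i\zeta_i(t)$. It uses regularity as in [1], [2], and slow variation of the steps as in [8].

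*Lemma 3:* Let Assumptions 1–3 hold, use the steps (3), and let $t<T$. The points $P_\Omega x(t)$, $\zeta_i(t)$, $u_i(t)$, $\zeta_i(t+1)$ and $x(t+1)$ all lie within $C\alpha(t)$ of $x(t)$. Moreover,
$$x(t+1)=x(t)-\alpha(t)\big(\gamma(t)+r(t)\big),\qquad\gamma(t)=\sum_i\big(g_i(t)+n_i(t)\big),\tag{7}$$
where $n_i(t)\in\mathcal N_{\Omega_i}(\zeta_i(t+1))$, $\|n_i(t)\|\le C$, and $\|r(t)\|\le C\alpha(t)$.

*Proof:* Put $z=P_\Omega x(t)$ and
$$D^2(t)=\sum_i\sigma_i\|\zeta_i(t)-z\|^2,\qquad S^2=\sum_i\sigma_i\|\zeta_i(t)-x(t)\|^2.$$
Since $\zeta_i(t)\in\Omega_i$, Assumption 3 gives
$$D^2(t)=S^2+\|x(t)-z\|^2\le\big(1+R^2/\min_i\sigma_i\big)S^2.$$

By Jensen's inequality, $W$ does not increase the $\sigma$-weighted norm. By Assumption 1, equality holds only for constant vectors. Hence $W$ contracts vectors of $\sigma$-mean zero by a factor $\rho_0<1$, and
$$\sum_i\sigma_i\|u_i(t)-z\|^2\le D^2(t)-(1-\rho_0^2)S^2\le\rho^2D^2(t)$$
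for some $\rho<1$. Each $P_{\Omega_i}$ is nonexpansive and fixes $z$, so
$$D(t+1)\le\Big(\sum_i\sigma_i\|\zeta_i(t+1)-z\|^2\Big)^{1/2}\le\rho D(t)+\eta L\alpha(t).$$
Iterating and using (4) gives $D(t)\le C\alpha(t)$, and the distance bounds follow.

Now define
$$n_i(t)=\frac{\sigma_i}{\alpha(t)}\Big(u_i(t)-\alpha(t)\frac{g_i(t)}{y_{ii}(t)}-\zeta_i(t+1)\Big),\qquad r(t)=\sum_i\Big(\frac{\sigma_i}{y_{ii}(t)}-1\Big)g_i(t).$$
Then $n_i(t)$ is a bounded normal vector, and (7) follows from $\sum_i\sigma_iu_i(t)=x(t)$. Lemma 1 and (4) give $\|r(t)\|\le C\lambda^t\le C\alpha(t)$. $\square$

## IV. Convergence Results

### A. Polyhedral Data

In this subsection, $C$ may also depend on $m$, $K$ and $\mathcal A$.

*Theorem 1:* Let Assumptions 1, 2 and 4 hold, and use the steps (3) with $Q>1$. For all $T\ge2$ and $i\in\mathcal V$,
$$\|\zeta_i(t)-\zeta^*\|\le\frac Ct\quad(1\le t\le T),\qquad\operatorname{err}(\zeta_i(T))\le\frac C{T^2},$$
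where $C$ depends only on $m,W,Q,\mu,L,K,\operatorname{diam}X$ and $\mathcal A$.

The usual analysis loses $C\alpha^2(t)$ in squared distance at every step. We avoid this loss with a nearly Euclidean norm whose unit sphere is flattened near a given family of hyperplanes. The idea is related to the convex sets used by Dupuis and Ishii for the Skorokhod problem [13], to the perceptron cycling theorem [14], and to the perturbation bound for polyhedral subgradient flows in [15].

*Lemma 4:* Let $\mathcal D\subset\mathbb R^m$ be a finite nonempty set of unit vectors and let $0<\delta\le1/2$. There are $\theta>0$ and a norm $V$ with $\|\cdot\|\le V\le2\|\cdot\|$ such that every $x\ne0$ admits a vector $v$ with these properties:

a) $\langle v,x\rangle=V(x)$, and $\langle v,y\rangle\le V(y)$ for all $y$.

b) $\|v\|\le2$ and $\big\|v/\|v\|-x/\|x\|\big\|\le\delta$.

c) If $a\in\mathcal D$, $\|y-x\|\le\theta\|x\|$ and $\langle a,y\rangle\ge0$, then $\langle a,v\rangle\ge0$.

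*Proof:* Let $\mathcal S$ consist of $\mathbb R^m$ and all intersections of the hyperplanes $a^\perp$, $a\in\mathcal D$. Let $H$ be the maximum of $1/\|P_Sa\|$ over $S\in\mathcal S$ and $a\in\mathcal D$ with $P_Sa\neq0$. Define
$$\epsilon_0=0,\qquad\epsilon_{k+1}=\epsilon_k+H^2(\sqrt{\epsilon_k}+2\theta)^2,$$
and take $\theta$ so small that $2\sqrt{\epsilon_m}\le\delta$. Set
$$V(x)=\max_{S\in\mathcal S}\frac{\|P_Sx\|}{\sqrt{1-\epsilon_{\operatorname{codim}S}}}.$$

By homogeneity, let $\|x\|=1$. Choose a maximizing $S$, of codimension $k$, and put $q=P_Sx$ and $v=q/(\|q\|\sqrt{1-\epsilon_k})$. Then a) holds. Comparing $S$ with $\mathbb R^m$ gives $\|q\|^2\ge1-\epsilon_k$. Hence $\|x-q\|\le\sqrt{\epsilon_k}$, which gives b).

If $a\perp S$, then $\langle a,v\rangle=0$ and c) holds. Otherwise $S'=S\cap a^\perp$ has codimension $k+1$, and $\|P_{S'}x\|^2\ge\|q\|^2-H^2\langle a,q\rangle^2$. Comparing $S$ with $S'$ gives
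$$H^2\langle a,q\rangle^2\ge\|q\|^2\,\frac{\epsilon_{k+1}-\epsilon_k}{1-\epsilon_k}\ge\epsilon_{k+1}-\epsilon_k.$$
Thus $|\langle a,q\rangle|\ge\sqrt{\epsilon_k}+2\theta>\|y-q\|$. So $\langle a,y\rangle$ and $\langle a,q\rangle$ have the same strict sign, and c) follows. $\square$

Let $F$ equal $\psi$ on $\Omega$ and $+\infty$ elsewhere. We compare DPSG with the centralized proximal sequence
$$z(t+1)=\arg\min_z\Big\{F(z)+\frac{\|z-z(t)\|^2}{2\alpha(t)}\Big\},\tag{8}$$
which is used only in the analysis. It satisfies $\xi(t+1):=(z(t)-z(t+1))/\alpha(t)\in\partial F(z(t+1))$.

*Lemma 5:* Under the hypotheses of Theorem 1, $\|x(t)\|\le C/t$ for $t\le T$. If (8) is started from $z(s)=x(s)$ at a time $s<T$, then
$$\|x(t)-z(t)\|\le C\alpha(s),\qquad s\le t\le T.\tag{9}$$

*Proof:* Fix $\nu=\mu(1+1/Q)/2$, so that $\mu/Q<\nu<\mu$. Apply Lemma 4 with $\delta=\min\{1/2,(\mu-\nu)/(NK)\}$, taking for $\mathcal D$ the normalized nonzero vectors among $\pm a$ and $a-a'$, where $a,a'\in\mathcal A$. For any sequence (8), put $d(t)=x(t)-z(t)$. We claim that
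$$V(d(t+1))\le\max\Big\{C\alpha(t),\ \frac{V(d(t))+C\alpha^2(t)}{1+\nu\alpha(t)}\Big\}.\tag{10}$$

Write $\alpha=\alpha(t)$, $z=z(t+1)$ and $d=d(t+1)$. By Lemma 3, the vectors $u_i(t)-z$ and $\zeta_i(t+1)-z$ lie within $C_0\alpha$ of $d$ for some constant $C_0$. If $\theta\|d\|<C_0\alpha$, then (10) holds. Otherwise, let $v$ be the vector that Lemma 4 assigns to $d$. Property c) has three consequences.

- If $a$ and $a'$ are slopes of $p_i$ active at $u_i(t)$ and $z$, respectively, then $\langle a-a',u_i(t)-z\rangle\ge0$. Hence $\langle a-a',v\rangle\ge0$.
- If $a$ is a normal of $\Omega_i$ active at $\zeta_i(t+1)$, then $\langle a,\zeta_i(t+1)-z\rangle\ge0$. Hence $\langle a,v\rangle\ge0$.
- If $a$ is a normal of $\Omega_i$ active at $z$, then $\langle a,\zeta_i(t+1)-z\rangle\le0$. Hence $\langle a,v\rangle\le0$.

For polyhedral data, $\partial F(z)=\nabla f(z)+\sum_i\partial p_i(z)+\sum_i\mathcal N_{\Omega_i}(z)$. The three facts show that the polyhedral terms contribute nonnegatively to $\langle\gamma(t)-\xi(t+1),v\rangle$. Therefore
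$$\begin{aligned}\langle\gamma(t)-\xi(t+1),v\rangle&\ge\sum_i\langle\nabla f_i(u_i(t))-\nabla f_i(z),v\rangle\\&\ge\langle\nabla f(x(t+1))-\nabla f(z),v\rangle-C\alpha\\&\ge(\mu-NK\delta)\|v\|\|d\|-C\alpha\ \ge\ \nu V(d)-C\alpha.\end{aligned}$$
Take the inner product of $d=d(t)-\alpha(\gamma(t)+r(t)-\xi(t+1))$ with $v$. This gives $V(d)\le V(d(t))-\nu\alpha V(d)+C\alpha^2$, which proves (10).

The constant sequence $z(t)=0$ satisfies (8). For this sequence, iterate (10) from the last time $s\le t$ at which the first bound applied, or from $s=1$ if there is none. Then $V(x(s))\le C/s$. With $q=\nu Q/\mu>1$, inequality (6) gives
$$V(x(t))\le\frac Cs\Big(\frac st\Big)^q+C\sum_{l=s}^{t-1}\Big(\frac lt\Big)^q\frac1{l^2}\le\frac Ct.$$

Finally, if $d(s)=0$, then (10) and $\alpha(t)\le\alpha(s)$ give $V(d(t))\le\max\{C,C/\nu\}\,\alpha(s)$ by induction. $\square$

*Lemma 6 (Güler [16]):* For a sequence (8), times $s<t$, $\tau=\sum_{l=s}^{t-1}\alpha(l)$, and any $w\in\Omega$,
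$$2\tau\big(\psi(z(t))-\psi(w)\big)+\|z(t)-w\|^2+\tau^2\|\xi(t)\|^2\le\|z(s)-w\|^2.\tag{11}$$

*Proof:* Consider one step $z'=z-\alpha\xi'$. Convexity gives
$$\|z-w\|^2\ge\|z'-w\|^2+2\alpha(\psi(z')-\psi(w))+\alpha^2\|\xi'\|^2,$$
which is (11) for $t=s+1$. At later steps $z\in\Omega$, so $\psi(z)\ge\psi(z')+\alpha\|\xi'\|^2$, and monotonicity of $\partial F$ gives $\|\xi'\|\le\|\xi\|$. These three inequalities show that the left side of (11) is nonincreasing in $t$. $\square$

*Proof of Theorem 1:* The distance bound follows from Lemmas 3 and 5. The error bound takes three steps.

*Step 1: Construct feasible comparison points.* Choose $J$ with $2^J\le T/2<2^{J+1}$. Put $t_k=T-2^k$ for $0\le k\le J$, and $t_{-1}=T$. Let $z_J=0$. For $0\le k\le J$, let $z_{k-1}\in\Omega$ be the value at time $t_{k-1}$ of the sequence (8) started from $x(t_k)$ at time $t_k$. Lemma 5 and (5) give
$$\delta_k:=\|x(t_k)-z_k\|\le\frac{C2^k}{T^2}\quad(k\ge-1),\qquad\tau_k:=\sum_{t=t_k}^{t_{k-1}-1}\alpha(t)\ge\frac{4^k}{CT^2}\quad(k\ge0).\tag{12}$$
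In particular, $\|z_k\|\le C/T$ for every $k$.

*Step 2: Bound each increase of the cost.* Let $\mathcal K$ be the set of $k\in\{0,\dots,J\}$ with $\psi(z_{k-1})>\psi(z_k)$, and put $\ell_k=\operatorname{dist}(0,\partial F(z_{k-1}))$. For $k\in\mathcal K$, inequality (11) with $w=z_k$ gives $\|z_{k-1}-z_k\|\le\delta_k$ and $\ell_k\le\delta_k/\tau_k$. By (12) and the subgradient inequality,
$$2^k\ell_k\le C,\qquad\psi(z_{k-1})-\psi(z_k)\le\ell_k\delta_k\le\frac{C2^k\ell_k}{T^2}.\tag{13}$$

*Step 3: Sum over the scales.* Write $\partial F(z)=\nabla f(z)+\Pi(z)$, where $\Pi(z)=\sum_i\partial p_i(z)+\mathcal N_\Omega(z)$. The set $\Pi(z)$ takes at most $M=2^{(N+1)|\mathcal A|}$ values. Hence so does
$$\ell_k'=\operatorname{dist}\big(0,\nabla f(0)+\Pi(z_{k-1})\big).$$
Also $|\ell_k-\ell_k'|\le NK\|z_{k-1}\|\le C/T$, so (13) gives $2^k\ell_k'\le C$ on $\mathcal K$.

Among the indices in $\mathcal K$ that share one value of $\ell'_k$, the numbers $2^k\ell_k'$ belong to a geometric progression of ratio $2$ and are at most $C$. Their sum is at most $2C$. Consequently,
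$$\sum_{k\in\mathcal K}2^k\ell_k\le2CM+\frac CT\sum_{k=0}^J2^k\le C.$$
Summing (13) gives $\psi(z_{-1})-\psi^*\le C/T^2$. The point $z_{-1}$ is feasible, and $\|\zeta_i(T)-z_{-1}\|\le C/T^2$ by (12) and Lemma 3. This proves the theorem. $\square$

### B. General Data

In this subsection, $C$ may depend on the whole problem.

*Theorem 2:* Let Assumptions 1–3 hold, and use the steps (3) with $Q>1/2$. Then, for any choices of initial points and subgradients,
$$\lim_{T\to\infty}T\max_{i\in\mathcal V}\operatorname{err}(\zeta_i(T))=0.$$

*Proof:* There are five steps. Step 1 gives the standard estimates. Step 2 identifies a subspace in which the problem is sharp. Steps 3 and 4 show that the oscillation orthogonal to this subspace is negligible. Step 5 passes to the last iterate. We omit the argument $t$ where no confusion can arise.

*Step 1: Basic inequalities.* By Assumption 3, the origin is a local minimizer of $\psi+NLR\sum_i\operatorname{dist}(\cdot,\Omega_i)$. Let $B\ge NLR$ bound all $\|n_i(t)\|$, and define the compact convex set
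$$\mathcal C=\big\{G=(g_i,n_i)_{i\in\mathcal V}:\ g_i\in\partial\psi_i(0),\ n_i\in\mathcal N_{\Omega_i}(0),\ \|n_i\|\le B\big\}.$$
Let $\Lambda G=\sum_i(g_i+n_i)$. The optimality condition at the origin says that $0\in\Lambda\mathcal C$. Put $G(t)=(g_i(t),n_i(t))_i$, so that $\gamma(t)=\Lambda G(t)$, and let
$$\Psi(z)=\psi(z)-\psi^*+NB\operatorname{dist}(z,\Omega).$$
For $G\in\mathcal C$ we have $\langle n_i,P_\Omega z\rangle\le0$, and hence
$$\langle\Lambda G,z\rangle\le\Psi(z).\tag{14}$$
In particular, $\Psi\ge0=\Psi(0)$.

For $z\in X$, Lemma 3 gives $\operatorname{dist}(x,\Omega)\le C\alpha$ and
$$\langle g_i(t),x-z\rangle\ge\psi_i(x)-\psi_i(z)-C\alpha,\qquad\langle n_i(t),x-z\rangle\ge-B\operatorname{dist}(z,\Omega)-C\alpha.$$
Inserting these bounds into (7) yields
$$\|x(t+1)-z\|^2\le\|x-z\|^2-2\alpha\big(\Psi(x)-\Psi(z)\big)+C\alpha^2.\tag{15}$$

Next, let $G'=(g_i',n_i')_i\in\mathcal C$. By monotonicity, $\langle g_i(t)-g_i',u_i(t)\rangle\ge0$ and $\langle n_i(t)-n_i',\zeta_i(t+1)\rangle\ge0$. For the strongly convex agent $j$, the first product is at least $\mu\|u_j(t)\|^2$. Summing and using Lemma 3,
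$$\langle\gamma-\Lambda G',x\rangle\ge\mu\|x\|^2-C\alpha\big(\|G(t)-G'\|+\|x\|\big).\tag{16}$$
Choosing $G'$ with $\Lambda G'=0$ gives $\|x(t+1)\|^2\le(1-2\mu\alpha)\|x\|^2+C\alpha^2$. Since $1-2\mu\alpha\le(1+2\mu\alpha)^{-1}$ and $2Q>1$, inequality (6) implies
$$\|x(t)\|^2\le C/t.\tag{17}$$

*Step 2: Split off the sharp directions.* Let $U$ be the span of those $v\in\Lambda\mathcal C$ for which $-cv\in\Lambda\mathcal C$ for some $c>0$. Choosing a basis of $U$ among these vectors shows that $\Lambda\mathcal C$ contains a neighborhood of $0$ in $U$. By (14),
$$\|P_Uz\|\le C\Psi(z).\tag{18}$$

Define
$$\mathcal C_0=\{G\in\mathcal C:\Lambda G\in U\},\qquad\varepsilon(t)=\operatorname{dist}(G(t),\mathcal C_0),\qquad\chi(t)=P_{U^\perp}x(t).$$
Note that $\varepsilon(t)\le C$. Let $G'\in\mathcal C_0$ be nearest to $G(t)$. Since $\Lambda G'\in U$, we have $\|P_{U^\perp}\gamma\|\le C\varepsilon$ and
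$$\langle\gamma,\chi\rangle=\langle\gamma-\Lambda G',x\rangle-\langle\gamma-\Lambda G',P_Ux\rangle.$$
Project (7) onto $U^\perp$ and apply (16) and (18). This gives
$$\|\chi(t+1)\|^2\le\frac{\|\chi(t)\|^2}{1+2\mu\alpha}+C\alpha^2\big(\varepsilon+\|x\|+\alpha\big)+C\alpha\varepsilon\Psi(x).\tag{19}$$

*Step 3: Show that $\varepsilon(t)$ is small on average.* Fix $\vartheta,\delta\in(0,1/8)$, and let $I$ be the set of integers in $[\vartheta T,(1-\delta)T]$. Constants denoted by $C'$, and the $o(\cdot)$ terms below, may depend on $\vartheta$ and $\delta$. On $I$ we have $1/(C'T)\le\alpha(t)\le C'/T$. We claim that
$$\sum_{t\in I}\varepsilon(t)=o(T).\tag{20}$$

Let $\pi_T$ be the probability measure that gives $G(t)$, $t\in I$, a weight proportional to $\alpha(t)$. These measures live on a common compact set. Let $\pi$ be any weak limit along a sequence $T\to\infty$. The subdifferential and normal cone maps have closed graphs, so (17) and Lemma 3 show that $\pi$ is supported in $\mathcal C$.

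Summing (7) over $I$ gives $\sum_I\alpha\gamma\to0$, while $\sum_I\alpha$ stays bounded away from zero. Thus the image of $\pi$ under $\Lambda$ has mean zero. The mean of a compactly supported probability measure on $\mathbb R^m$ lies in the relative interior of the convex hull of its support. Every $v$ in the support of the image measure therefore satisfies $-cv\in\Lambda\mathcal C$ for some $c>0$, and so lies in $U$.

Hence every weak limit is supported in $\mathcal C_0$. It follows that $\int\operatorname{dist}(G,\mathcal C_0)\,d\pi_T\to0$, which is (20).

*Step 4: Control the last term of (19).* Put $h(t)=T\Psi(x(t))$. Summing (15) with $z=0$ and using (17) gives $\sum_Ih(t)\le C'T$. For large $T$ we can therefore choose
$$t_0\in[\vartheta T,2\vartheta T],\qquad t_1\in[(1-2\delta)T,(1-\delta)T]$$
with $h(t_0),h(t_1)\le C'$. Also $|h(t+1)-h(t)|\le C'$ on $I$.

Let $M\ge2C'$, $Z=\{z\in X:T\Psi(z)\le M\}$, and $d(t)=\operatorname{dist}(x(t),Z)$. Then $d(t_0)=0$. If $h(t)\le M/2$, then $d(t)=d(t+1)=0$. Otherwise, (15) with $z=P_Zx(t)$ gives
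$$d^2(t+1)\le d^2(t)-\frac{2\alpha}T\big(h(t)-M\big)_++C\alpha^2.$$
Summing over $t_0\le t<t_1$,
$$\sum_{t=t_0}^{t_1-1}\big(h(t)-M\big)_+\le C'\,\#\{t\in I:h(t)>M/2\}\le\frac{C'T}M.$$
Hence $\sum_{t=t_0}^{t_1-1}\varepsilon(t)h(t)\le M\sum_I\varepsilon(t)+C'T/M$. Since $M$ can be arbitrarily large, (20) shows that this sum is $o(T)$.

The additive terms in (19) thus sum to $o(1/T)$ over $t_0\le t<t_1$. Also $\|P_Ux(t_1)\|\le C'/T$ by (18). Using (6) and (17), we conclude that
$$T\|x(t_1)\|^2\le\frac{CT}{t_0}\Big(\frac{t_0}{t_1}\Big)^{2Q}+o(1)\le C\vartheta^{2Q-1}+o(1),\tag{21}$$
where $C$ does not depend on $\vartheta$ or $\delta$.

*Step 5: Pass to the last iterate.* We use the suffix-averaging argument of [17], in the form suited to linearly decaying steps [18], [19]. For $t_1\le s<T$, set
$$A_s=\sum_{t=s}^{T-1}\alpha(t),\qquad E_s=\frac1{A_s}\sum_{t=s}^{T-1}\alpha(t)\Psi(x(t)).$$
Summing (15) with $z=x(s)$ gives $E_s-\Psi(x(s))\le C\alpha(s)$. By (5), for $s\le T-2$,
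$$E_{s+1}-E_s=\frac{\alpha(s)}{A_{s+1}}\big(E_s-\Psi(x(s))\big)\le\frac{C\alpha^2(s)}{A_{s+1}}\le\frac C{T^2}.$$
Summing (15) with $z=0$ gives $E_{t_1}\le C\|x(t_1)\|^2/\delta^2+C\delta/T$. Since $E_{T-1}=\Psi(x(T-1))$, inequality (21) implies
$$\limsup_{T\to\infty}T\,\Psi(x(T-1))\le C\big(\vartheta^{2Q-1}/\delta^2+\delta\big).$$
Let $\vartheta\to0$ and then $\delta\to0$. Finally, Lemma 3 gives $\operatorname{err}(\zeta_i(T))\le\Psi(x(T-1))+C/T^2$, which completes the proof. $\square$

*Remark 2:* The thresholds on $Q$ do not depend on the network. If the horizon is unknown, the agents can restart with horizons $2,4,8,\dots$ and report the output of the last completed run. After $T$ rounds that run has horizon at least $T/4$, so both error rates are preserved.

## V. Examples

The examples in this section are analytical. They apply to every $W$ satisfying Assumption 1, and the step sizes are now arbitrary nonnegative numbers. In particular, the steps may be nonmonotone or adaptive, and may depend on the horizon and on the problem.

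### A. Boxes

Let
$$\Omega_i=[0,1]^m,\qquad\psi_1(\zeta)=\zeta^1,\qquad\psi_2(\zeta)=\tfrac12\|\zeta-e_1\|^2,\qquad\psi_i=0\quad(i\ge3),\tag{22}$$
and start from $\zeta_i(1)=e_1$. Then $\zeta^*=0$ and $\psi(\zeta)-\psi^*=\frac12\|\zeta\|^2$.

*Theorem 3:* There is $c>0$, depending only on $W$, with the following property. Run (2) on (22) with any steps $\alpha(t)\ge0$. For any weights $q_t\ge0$ with $\sum_{t=1}^Tq_t=1$,
$$\max_{i\in\mathcal V}\operatorname{err}\Big(\sum_{t=1}^Tq_t\zeta_i(t)\Big)\ge\frac c{T^2}.$$

*Proof:* We consider first coordinates only and drop the superscript. Write $x=x(t)$, $x'=x(t+1)$, and $\beta_i=\alpha(t)/y_{ii}(t)$. Here $C$ depends only on $W$.

If $\beta_2>1$, then $\zeta_2(t+1)=1$ and $x'\ge\sigma_2$. Otherwise, $\zeta_2(t+1)=u_2+\beta_2(1-u_2)\ge\alpha(t)$, so $\alpha(t)\le x'/\sigma_2$. Since $\zeta_1(t+1)\ge u_1-\beta_1$ and $\sigma_2u_2\le x$, Lemma 1 gives
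$$x-x'\le\sigma_1\beta_1-\sigma_2\beta_2+\beta_2\sigma_2u_2\le C\alpha(t)(\lambda^t+x)\le Cx'(\lambda^t+x).$$
In both cases $x>0$ implies $x'>0$, and
$$\frac1{x'}\le\frac{1+C\lambda^t}x+C.$$
Since $x(1)=1$ and $\prod_t(1+C\lambda^t)<\infty$, we get $x(t)\ge1/(Ct)$. The $\sigma$-weighted mean of the outputs is therefore at least $1/(CT)$, and so is one of the outputs. $\square$

*Remark 3:* Problem (22) satisfies Assumptions 2 and 4 with $\mu=K=1$ and $L=2\sqrt m$. Consider all smooth problems with these moduli whose local sets are boxes in $[0,1]^m$. By Theorems 1 and 3, the best worst-case error of DPSG over this class has order exactly $1/T^2$.

*Remark 4:* The shift in (3) is needed for this gain. Replace $\psi_1$ in (22) by $2\zeta^1$. Then $\operatorname{err}(\zeta)\ge\zeta^1$ on $\Omega$, while $\zeta_2^1(t+1)\ge\min\{1,\alpha(t)\}$. With $\alpha(t)=Q/t$ and $Q\ge1$, as in [5], every convex combination of $\zeta_2(1),\dots,\zeta_2(T)$ has error at least $1/T$.

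### B. General Convex Sets

Write points of $\mathbb R^3$ as $(a,b,c)$. Given numbers $\Delta_k\ge0$, $k\ge5$, with $\sum_k\Delta_k\le1/4$, put $\theta_k=\sum_{j\ge k}\Delta_j$, $\kappa_k=2^{-k}$, and $\theta_\infty=\kappa_\infty=0$. Define
$$\Omega_2=\big\{0\le b\le a\le\tfrac19,\ \ c\le a,\ \ c\ge\theta_kb-\kappa_ka\ \ (5\le k\le\infty)\big\},\tag{23}$$
and $\Omega_i=[0,1]^3$ for $i\ne2$. With $p=(0,1,-1)$, let
$$\psi_1(\zeta)=b,\qquad\psi_2(\zeta)=\tfrac12\|\zeta-p\|^2,\qquad\psi_i=0\quad(i\ge3),\tag{24}$$
and start from $\zeta_i(1)=(1/9,0,0)$.

The set $\Omega=\Omega_2$ has nonempty interior, and Assumptions 2 and 3 hold with $\mu=R=1$ and $L=3$. Since $\psi(\zeta)=\frac12\|\zeta\|^2+c+1$ and $c\ge0$ on $\Omega$, the solution is $\zeta^*=0$.

Let $E^*(T)$ be the infimum of $\operatorname{err}(\hat\zeta)$ over all nonnegative step sizes and all $\hat\zeta$ in the convex hull of $\{\zeta_i(t):i\in\mathcal V,\ t\le T\}$. Here the agents may even use different step sizes.

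*Theorem 4:* The family (23), (24) has the following properties.

a) For every positive sequence $\omega(T)\to0$, one problem in the family has $E^*(T)\ge\omega(T)/T$ for infinitely many $T$.

b) One problem in the family has $E^*(T)\ge c_0/(T\ln^2T)$ for all $T\ge2$, where $c_0>0$ is an absolute constant.

c) For every $T$, there is a problem in the family for which $\Omega$ is a polytope with at most six facets and $E^*(T)\ge1/(8192\,T)$.

The proof rests on a linear function that no step of agent 2 can decrease quickly.

*Lemma 7:* Fix $k$ with $\Delta_k>0$, and put $\kappa=\kappa_k$ and $\Phi(a,b,c)=a-\kappa c$. Let $u\in\Omega$, $\beta\ge0$, $w=u+\beta(p-u)$ and $\zeta=P_\Omega w$. Then
$$\Phi(\zeta)\ge\min\{\Phi(u),\kappa\}-20\kappa^3/\Delta_k.$$

*Proof:* Write $\zeta=(a,b,c)$. We may assume $\Phi(\zeta)<\kappa$. Since $c\le a$, this gives $a<2\kappa<1/9$. Call $v$ feasible if $\zeta+sv\in\Omega$ for small $s>0$. Every feasible $v$ satisfies $\langle\zeta-w,v\rangle\ge0$.

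The vector $v=(1,1,1/4)$ satisfies all the homogeneous inequalities in (23), so it is feasible. As $0\le\langle u,v\rangle\le1/4$ and $\langle p,v\rangle=3/4$,
$$9a/4\ge\langle\zeta,v\rangle\ge\langle w,v\rangle\ge\beta/2.$$
Thus $\beta\le9a/2<1$. Using $\Phi(p)=\kappa$ and $\|p-u\|\le2$, we obtain
$$\Phi(w)\ge\min\{\Phi(u),\kappa\},\qquad\langle w,e_2\rangle\ge\beta,\qquad\|\zeta-w\|\le\|u-w\|\le2\beta.\tag{25}$$

Suppose first that no inequality of index $j\in\{k+1,\dots,\infty\}$ in (23) is tight at $\zeta$. Their slacks converge to the slack for $j=\infty$, so they are bounded away from zero. For $j\le k$, the slack changes along $(1,0,-\kappa)$ at rate $\kappa_j-\kappa\ge0$. This direction is therefore feasible. Hence $\Phi(\zeta)\ge\Phi(w)$, and (25) gives the claim.

Suppose instead that an inequality of index $j>k$ is tight. Then $\theta_kb-\kappa a\le c\le\theta_{k+1}b$, so
$$b\le\kappa a/\Delta_k\le2\kappa^2/\Delta_k.$$
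We claim that $\beta\le5b$. If $b=a$, this follows from $\beta\le9a/2$. If $b<a$, then also $c\le b/4<a$, so $(0,1,1/4)$ is feasible. By (25), $b\ge\langle w,e_2\rangle-\|\zeta-w\|/4\ge\beta/2$, which proves the claim.

Finally, $e_1$ is feasible, so $a\ge\langle w,e_1\rangle$. Therefore
$$\Phi(\zeta)\ge\Phi(w)-2\kappa\beta\ge\Phi(w)-20\kappa^3/\Delta_k,$$
and (25) completes the proof. $\square$

*Proof of Theorem 4:* All iterates remain in $\Omega$. Indeed, mixing preserves $\Omega$, agent 2 projects onto $\Omega$, and agents $i\ge3$ only mix. After mixing, agent 1 replaces $b$ by $(b-\beta)_+$ for some $\beta\ge0$, which preserves both $\Omega$ and $\Phi$.

Fix $k$ with $\Delta_k>0$. Mixing does not decrease $\min_i\Phi(\zeta_i)$, and initially $\Phi=1/9\ge\kappa_k$. By Lemma 7,
$$\Phi(\zeta_i(t))\ge\kappa_k-20(t-1)\kappa_k^3/\Delta_k.$$
If $T\le4^k\Delta_k/40$, then every admissible output has $a\ge\Phi\ge\kappa_k/2$. Thus
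$$T\le4^k\Delta_k/40\quad\Longrightarrow\quad E^*(T)\ge4^{-k}/8.\tag{26}$$

For a), put $\Delta_{k_n}=2^{-n-2}$ for $n\ge1$, and $\Delta_k=0$ otherwise. Choose $k_1<k_2<\cdots$ so large that the integers $T_n=\lfloor4^{k_n}\Delta_{k_n}/40\rfloor$ are positive, strictly increasing, and satisfy $\omega(T_n)\le\Delta_{k_n}/640$. Then (26) gives
$$E^*(T_n)\ge\frac{\Delta_{k_n}}{640\,T_n}\ge\frac{\omega(T_n)}{T_n}.$$

For b), put $\Delta_k=k^{-2}$, whose sum over $k\ge5$ is less than $1/4$. The least $k\ge5$ with $4^k/k^2\ge40T$ satisfies $4^k=O(T\ln^2T)$, and (26) applies.

For c), take the least $k\ge5$ with $4^k\ge160T$, so that $4^k\le1024T$. Put $\Delta_k=1/4$ and all other $\Delta_j=0$. Among the indexed inequalities in (23), only those of index $k$ and $\infty$ are then needed, and (26) gives the bound. $\square$

*Remark 5:* Part a) shows that $o(1/T)$ in Theorem 2 cannot be replaced by $O(\omega(T)/T)$ for any fixed $\omega\to0$: apply it to $\sqrt\omega$. Part c) shows that the constant in Theorem 1 must depend on the directions in $\mathcal A$, and not only on their number and on $R$.

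## VI. Conclusion

We have determined how far step sizes can improve the $O(1/T)$ rate of the row stochastic DPSG algorithm with exact subgradients. For polyhedral data with fixed normals and slopes, one simple schedule gives $O(1/T^2)$, and this order is optimal already for boxes. For general regular data, the same schedule gives $o(1/T)$ on each problem, and no specific faster rate holds for all problems. The constant obtained in Theorem 1 can be exponentially large in the size of the problem, and its best value remains open. Another open question is whether the errors in Theorem 2 are always summable over $T$, as the lower bound in Theorem 4 b) is.
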